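# A Short Proof of the Upper Bound for Labeled Stack Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits the rearrangement of $n\le wd$ labeled objects held in $w+1\ge 3$ stacks of capacity $d$, where an action transfers one object from the top of a stack to the top of another. Han, Stiffler, Bekris and Yu proved that $O(wd\max\{\log d,\log w\})$ actions always suffice. Their proof first sorts the objects into their goal stacks and then sorts each stack. A shorter proof is given here, with a single recursion and neither sorting phase. The rearrangement is written as two rounds of disjoint swaps. A round is performed by lifting its objects to the tops of their stacks, recursing on each half of the swaps, and undoing the lift. For $n\ge2$ this takes at most $32n\lceil\log_2 n\rceil$ actions. A different choice of halves gives $O(n\log(2d))$ actions.

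## I. Introduction

Parking lanes, store shelves and container yards save space by leaving only the outermost item of each row within reach. A robot that reorders such storage must keep moving objects that are merely in the way, and it has little room in which to put them.

Han, Stiffler, Bekris and Yu [1] model this task with $w\ge2$ stacks of capacity $d$ and one additional empty stack of the same capacity. Their main theorem [1, Theorem IV.2] states that every instance can be solved with $O(wd\max\{\log d,\log w\})$ actions. Its proof has two phases. The first sends every object to its goal stack by recursively halving the set of stacks. Each level of this recursion separates every stack into two blocks, consolidates the blocks of different stacks by a procedure with two cases, and permutes whole stacks. The second phase orders each stack by a different recursion.

This paper keeps only the maneuver that separates a stack into two blocks, and changes what is halved. Consolidation is needed in [1] because the objects bound for half of the stacks must be brought there before they form an independent subproblem. In contrast, *any half of a set of disjoint swaps is already an independent subproblem*, wherever its objects lie. It suffices to lift those objects to the tops of their own stacks. The order in which they arrive is irrelevant, because the lift is later played backward. Consolidation, the permutation of whole stacks and the entire second phase all disappear.

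The proof uses no outside result and covers every $n\le wd$ directly, with an explicit constant. The counting lower bound is also included, so that the optimal $\Theta(d\log d)$ bound for constant $w$ and $n=wd$ [1, Theorem IV.1] is recovered.

**Related Work:** The closest later work is by Szegedy and Yu [2], who combine perfect matchings with simulated row and column shuffles of a "Rubik table". They obtain $O(wd)$ actions when $d$ is at most a fixed power of $w$, which is better than the bounds here for full stacks in that range. Their constant grows exponentially with $\log d/\log w$, so their result does not imply the general theorem. The version in which only goal stacks are prescribed appeared as the "ball-moving game" in the programming contest NOIP 2020, whose customary solution also halves the set of stacks.

Finding a shortest solution is NP-hard, even for $d=3$ [3]. With unequal capacities, a quadratic number of actions can be necessary [4]. Without capacity limits, networks of stacks and queues with sorting complexity $\Theta(n\log n)$ are studied in [5].

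The individual tools used below are not new. The lifting maneuver adapts the first step in the proof of [1, Lemma IV.2]. Writing a permutation as a product of two involutions is folklore, and is used for routing in [6]. Performing setup moves and later undoing them is standard in permutation puzzles and pebble motion [7]. The contribution is the recursion on swaps that combines these tools.

## II. Problem Formulation

A set $\mathcal O$ of $n\le wd$ distinct objects is stored in $w+1$ stacks, each of capacity $d\ge1$, where $w\ge2$. An *arrangement* lists the contents of every stack in order. The *action* $a_{ij}$ moves the top object of a nonempty stack $i$ onto a different stack $j$ that is not full. Stack $w+1$ is the *buffer*. As in [1], it is empty in the initial and goal arrangements.

**Problem 1. Labeled Stack Rearrangement (LSR).** Find a sequence of actions that turns a given initial arrangement $\pi_I$ into a given goal arrangement $\pi_G$.

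The cost of a solution is its number of actions. All logarithms are in base 2.

## III. Structural Analysis

For a permutation $\sigma$ of $\mathcal O$, let $\sigma\cdot\pi$ be the arrangement obtained from $\pi$ by replacing each object $o$ with $\sigma(o)$. To *swap* a set $M$ of disjoint pairs of objects is to perform actions whose net effect is to exchange the two members of every pair and leave all other objects in place.

For a sequence $A$ of actions, let $A^{-1}$ be the sequence in reverse order, with each $a_{ij}$ replaced by $a_{ji}$. The first observation is that swaps may be carried out in any convenient arrangement.

**Proposition III.1.** *Performing $A$, then swapping $M$, and then performing $A^{-1}$ swaps $M$.*

*Proof.* Let $A$ take $\pi$ to $\pi'$, and let $\sigma$ exchange the members of every pair in $M$. The sequence $A^{-1}$ takes $\pi'$ to $\pi$. Actions do not depend on the labels of the objects, so it also takes $\sigma\cdot\pi'$ to $\sigma\cdot\pi$. ∎

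The second observation is that swaps are essentially all that is needed.

**Proposition III.2.** *Every LSR instance can be solved by at most $n$ actions followed by two rounds, each of which swaps a set of disjoint pairs. The buffer is empty at the start of each round.*

*Proof.* While some stack is taller than it is in $\pi_G$, move its top object to a stack that is shorter than it is in $\pi_G$. This does not involve the buffer. After at most $n$ actions, the current arrangement $\pi$ has the same heights as the goal, so $\pi_G=\sigma\cdot\pi$ for some permutation $\sigma$.

Write each cycle of $\sigma$ as $\sigma(o_i)=o_{i+1}$, with indices modulo the length of the cycle, and set
$$\alpha(o_i)=o_{-i},\qquad \beta(o_i)=o_{1-i}.$$
Then $\sigma=\beta\circ\alpha$. Each of $\alpha$ and $\beta$ is its own inverse, so it exchanges disjoint pairs. Swap the pairs of $\alpha$, then those of $\beta$. ∎

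## IV. Bounds on the Number of Actions

The lower bound is the counting argument of [1]. It is not used in the proof of the upper bound.

**Proposition IV.1.** *For $n=wd$ and any $\pi_I$, at least half of the $n!$ goal arrangements require at least $\log(n!/2)/(2\log(w+1))$ actions.*

*Proof.* Each step offers at most $w(w+1)+1\le(w+1)^2$ choices, including doing nothing. So at most $(w+1)^{2t}$ goals are reachable within $t$ actions. This is less than $n!/2$ whenever $t$ is below the stated value. ∎

The upper bound rests on one definition. A set $S$ of objects is *exposed* if the buffer is empty and, in every stack, the objects of $S$ lie above all the others. In particular, $\mathcal O$ is exposed whenever the buffer is empty. Any subset of an exposed set can be *lifted* to the top, at a cost that does not depend on what lies underneath.

**Lemma IV.1.** *If $S$ is exposed and $R\subseteq S$, then $R$ can be exposed with at most $4|S|$ actions. Every object ends in its original stack, and every object outside $S$ ends in its original position.*

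*Proof.* Treat the stacks that meet $S$ one at a time. Suppose that stack $X$ holds $h$ objects of $S$, of which $r$ belong to $R$. Since $w\ge2$, there is a stack $Y$ other than $X$ and the buffer. Proceed as in Fig. 1.

1. Move objects from $Y$ to the buffer until $Y$ has at least $r$ free slots. This takes $t\le r$ actions.
2. Pop the top $h$ objects of $X$, pushing those in $R$ onto $Y$ and the others onto the buffer. They fit, since $t+(h-r)\le h\le d$.
3. Move the top $h-r$ objects of the buffer back to $X$, and then the top $r$ objects of $Y$.
4. Return the remaining $t$ objects from the buffer to $Y$.

Now the objects of $R$ in $X$ are on top, $Y$ is exactly as before, and the buffer is empty. The cost is $2h+2t\le4h$, and the values of $h$ sum to $|S|$. ∎

| | $X$ | $Y$ | buffer |
|---|---|---|---|
| start | 5 A b C | 1 2 3 4 | |
| after step 1 | 5 A b C | 1 2 | 4 3 |
| after step 2 | 5 | 1 2 C A | 4 3 b |
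| after step 3 | 5 b A C | 1 2 | 4 3 |
| after step 4 | 5 b A C | 1 2 3 4 | |

*Fig. 1. Lifting $R=\{\mathrm A,\mathrm C\}$ within $S=\{\mathrm A,\mathrm b,\mathrm C\}$ for $d=4$. Stacks are written from bottom to top.*

Lifting alone is enough to carry out a round of swaps.

**Lemma IV.2.** *If $S$ is exposed and $M$ is a set of $k\ge1$ disjoint pairs of objects of $S$, then $M$ can be swapped with at most*
$$8|S|+8k+32k\lceil\log k\rceil$$
*actions.*

*Proof.* Use induction on $k$. Let $R$ be the set of the $2k$ objects in the pairs. By Lemma IV.1, some sequence $A$ of at most $4|S|$ actions exposes $R$. Together, $A$ and $A^{-1}$ cost at most $8|S|$. By Proposition III.1, it remains to swap $M$ with at most $8k+32k\lceil\log k\rceil$ actions once $R$ is exposed.

Let $k=1$. If the two objects are on top of different stacks, three actions exchange them through the buffer. Otherwise they are the top two objects of one stack. Lifting the lower one within $R$ then exchanges them, with at most $8$ actions.

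Let $k\ge2$. Split $M$ arbitrarily into sets of $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$ pairs. Swap these two sets in turn by induction, with $R$ in the role of $S$. Swapping the first set only exchanges members of $R$, so $R$ is still exposed for the second. Since $|R|=2k$ and $\lceil\log k_i\rceil\le\lceil\log k\rceil-1$, the cost is at most
$$\sum_{i=1}^{2}\Bigl(16k+8k_i+32k_i\bigl(\lceil\log k\rceil-1\bigr)\Bigr)=8k+32k\lceil\log k\rceil. \qquad ∎$$

**Theorem IV.1.** *Every LSR instance with $w\ge2$ and $2\le n\le wd$ can be solved with at most $32n\lceil\log n\rceil$ actions. In particular, every LSR instance can be solved with $O(wd\max\{\log d,\log w\})$ actions.*

*Proof.* Apply Lemma IV.2 with $S=\mathcal O$ to each nonempty round of Proposition III.2. A round has at most $n/2$ pairs, so the total cost is at most
$$n+2\Bigl(8n+4n+16n\bigl(\lceil\log n\rceil-1\bigr)\Bigr)\le32n\lceil\log n\rceil .$$
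For the second claim, $n\le wd$ and $w\ge2$ give $\lceil\log n\rceil\le3\max\{\log d,\log w\}$. An instance with $n\le1$ needs at most one action. ∎

This completes the proof of the main theorem. Alg. 1 records the recursion. When the current stack of each object is maintained, a call does $O(|S|)$ work outside its recursive calls. The whole solution is therefore computed in $O(w+n\log n)$ time.

```
Algorithm 1: Swap(S, M)          S is exposed, M is nonempty
1  R ← the objects in the pairs of M
2  lift R within S, recording the actions as A
3  if |M| = 1 then exchange the two objects of R
4  else split M into halves M1, M2; Swap(R, M1); Swap(R, M2)
5  play A backward
```

For constant $w$, the upper and lower bounds meet.

**Corollary IV.1.** *For constant $w\ge2$ and $n=wd$, the optimal number of actions is $\Theta(d\log d)$ as $d\to\infty$, both in the worst case and on average over uniformly random goals.*

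*Proof.* Combine Theorem IV.1 with Proposition IV.1 and $\log n!=\Theta(n\log n)$. ∎

The halves in Lemma IV.2 were arbitrary. Choosing them with some care removes the $\log w$ term. For $n=wd$, the resulting bound also follows by combining [1] and [2].

**Corollary IV.2.** *Every LSR instance with $w\ge2$ and $n\le wd$ can be solved with $O(n\log(2d))$ actions.*

*Proof.* At the start of a round, color its pairs so that pairs meeting a common stack get different colors. A pair shares a stack with at most $2(d-1)$ other pairs, so a greedy coloring uses at most $2d-1$ colors. Neither lifting nor swapping changes the set of stacks that a pair meets, so the coloring stays valid.

In the proof of Lemma IV.2, split $M$ by halving the set of colors that occur in it, and stop when one color remains. At that point $R$ is exposed and no stack meets two of its pairs. Each pair is then exposed on its own, and the pairs can be exchanged one after another with at most $8$ actions each. For $c$ colors, the same induction gives the bound $8|S|+8k+32k\lceil\log c\rceil$. By Proposition III.2, the total cost is at most $25n+32n\lceil\log(2d-1)\rceil$. ∎

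## V. Conclusion

This paper proves the upper bound of Han, Stiffler, Bekris and Yu for all $w\ge2$ and $n\le wd$ with one lifting maneuver and one induction. Because the recursion acts on swaps, objects never have to be gathered into a prescribed set of stacks, and no stack has to be sorted. The constants were not optimized, and no claim is made about solution lengths in practice.

For growing $w$, the argument does not reach the counting bound of Proposition IV.1. A natural question is whether a round can be divided into a number of parts that grows as a power of $w$, with all parts exposed in turn at linear total cost. This would close the remaining gap.
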